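# On the Sequential Domination Property of Semi-Infinite Set-Optimization Problems

Claude

*Autonomous unpublished manuscript*

We ask which semi-infinite set optimization problems keep the domination property under all small uniform perturbations, a condition that has been used to prove lower convergence of efficient solutions. The image space is normed and ordered by a nontrivial closed convex pointed cone. The condition fails whenever the objective map is continuous and compact-valued and the feasible set is nonempty, compact and without isolated points. Nevertheless, among all problems with bounded, possibly discontinuous, objective maps on an infinite set of cardinality at most the continuum, it holds on an open dense set if and only if the cone is solid or its dual cone is not locally compact. We also obtain a variational principle. If the image space is complete and the dual cone is not locally compact, then a generic bounded continuous perturbation of a bounded, continuous, compact-valued map on a Polish space has the domination property on all closed feasible sets at once. For solid cones and noncompact domains, the assumption on the dual cone is necessary.

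**Keywords:** Semi-infinite set optimization problem, domination, efficient solution, stability, variational principle.

**2010 Mathematics Subject Classification:** 49J53, 90C34, 90C31, 90C48.

## 1. Introduction

In set optimization, feasible points are compared through order relations between their image sets [12, 13]. A problem has the domination property if every feasible point is dominated by an efficient one, so that nothing is lost by considering efficient solutions only. This property is classical in vector optimization [14], and it was carried over to set optimization by Hernández and Rodríguez-Marín [8].

Domination is also a standard hypothesis in stability theory. After Gutiérrez et al. [7] had studied the convergence of solutions in the image space, Karuna and Lalitha [10] and Anh et al. [2] used domination assumptions to approximate efficient solutions by solutions of perturbed problems. Anh, Day and Duy [1] treated semi-infinite constraints. Their parameter space consists of all pairs of constraint and objective maps, with the uniform distance, and they introduced sequential domination properties, which concern every sequence converging to the given problem. This raises a question that, as far as we know, has not been considered: *which problems have such a property, and can every problem be approximated by them?*

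A related line of research seeks solutions of slightly perturbed problems without compactness. Deville, Godefroy and Zizler [4] proved a generic minimization principle for scalar functions, and Deville and Revalski [5] showed that its exceptional set is σ-porous. Finet, Quarta and Troestler [6] gave vector-valued principles. Zaslavski [18, 19] studied generic vector problems on complete metric spaces, and Rocca [16] obtained density and genericity of well-posedness at one efficient point. In these results the feasible set is fixed before the perturbation is chosen.

We answer the above question for bounded objective maps into a normed space with an ordering cone $C\neq\{0\}$, for both the lower and the upper set relation. Sequential domination fails at the continuous problems considered in [1], unless the feasible set is a single point (Remark 4.2). Yet it is dense in the parameter space exactly when $C$ is solid or $C^*$ is not locally compact (Theorem 4.6). For solid cones, the efficient set is even locally constant on an open dense set (Theorem 4.4). The main tool is a perturbation that bounds the length of all chains when $C^*$ is not locally compact.

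The same idea gives a variational principle for continuous maps on Polish spaces, bounded below and with suitably closed bounded values (Theorem 5.1). If the image space is a Banach space and $C^*$ is not locally compact, one perturbation yields the domination property on *every* closed feasible set. This covers single-valued maps into any infinite-dimensional Banach lattice. For bounded maps on noncompact domains and solid cones in finite dimensions, the conclusion generically fails (Theorem 5.3).

Section 2 states the problem and collects elementary facts. Section 3 constructs the perturbation. Sequential domination is studied in Section 4, and continuous objective maps in Section 5.

## 2. Preliminaries

Let $Y$ and $Z$ be real normed spaces, and let $\mathbb B$ be the closed unit ball of $Y$. Let $C\subset Y$ and $K\subset Z$ be closed convex pointed cones, with $C\neq\{0\}$ and $K$ solid. Fix $z_0\in Z$ such that the closed unit ball centered at $z_0$ lies in $K$. For nonempty $B,B'\subset Y$, put

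$$B\preceq^l B'\iff B'\subset B+C,\qquad B\preceq^u B'\iff B\subset B'-C .$$

We fix $\alpha\in\{l,u\}$ and write $\preceq$ for $\preceq^\alpha$. All results hold for both choices.

Let $A$ be an infinite set of cardinality at most $\mathfrak c=|\mathbb R|$, and let $T$ be a nonempty set. In [1], $A$ is a compact metric space, so the bound on its cardinality is automatic. Let $\mathbb P$ be the set of all pairs $p=(h,F)$, where $h:A\times T\to Z$ and $F:A\rightrightarrows Y$ has nonempty values. Each pair defines the problem

$$(\mathrm{SIP})_p:\qquad \operatorname{Min}_{\preceq}F(x)\quad\text{subject to}\quad x\in M(h):=\{x\in A\mid h(x,t)\in -K,\ \forall t\in T\}.$$

With $H$ the Hausdorff distance, $\mathbb P$ carries the extended pseudometric

$$d\big((h,F),(h',F')\big)=\sup_{A\times T}\|h-h'\|+\sup_{x\in A}H(F(x),F'(x)).$$

We call $F$ *bounded* if $\bigcup_{x\in A}F(x)$ is bounded. The pairs with bounded $F$ form an open and closed subset $\mathbb P_b$ of $\mathbb P$.

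We say that $y$ *improves* $x$ if $F(y)\preceq F(x)$ and $F(x)\not\preceq F(y)$. For $M\subset A$, the set $\operatorname{Eff}(M,F)$ of *efficient solutions* consists of the points of $M$ that no point of $M$ improves. We write $\operatorname{Eff}(p)=\operatorname{Eff}(M(h),F)$.

**Definition 2.1.** (a) $F$ has the *domination property on* $M$ if for each $x\in M$ there is $u\in\operatorname{Eff}(M,F)$ with $F(u)\preceq F(x)$. The problem $p$ has this property if $F$ has it on $M(h)$.

(b) [1, Definition 2.2(b)] $p$ has the *sequential domination property* if, whenever $p_n=(h_n,F_n)\to p$ and $x_n\in M(h_n)$, there are an index $n$ and $u\in\operatorname{Eff}(p_n)$ with $F_n(u)\preceq F_n(x_n)$.

The strong version in [1, Definition 2.2(c)] requires this for every $n$, so it implies (b).

**Lemma 2.2.** *A problem has the sequential domination property if and only if all problems in some neighborhood of it have the domination property. In particular, such problems form an open set.*

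*Proof.* Sufficiency is clear. If there is no such neighborhood, choose $p_n\to p$ without the domination property, and $x_n\in M(h_n)$ not dominated by any point of $\operatorname{Eff}(p_n)$. Then (b) fails. □

Let $C^*$ be the positive dual cone and $S=\{\xi\in C^*\mid\|\xi\|=1\}$. Thus $C^*$ is locally compact in the norm topology if and only if $S$ is compact. By the Hahn–Banach theorem,

$$\operatorname{dist}(y,C)=\max\Big\{0,\ \sup_{\xi\in S}\xi(-y)\Big\}.\tag{1}$$

For nonempty bounded sets $B,B'$ and $\xi\in S$, define

$$\Delta(B,B')=\sup_{b'\in B'}\operatorname{dist}(b',B+C),\qquad \sigma_\xi(B)=\inf\xi(B)\qquad\text{if }\alpha=l,$$

$$\Delta(B,B')=\sup_{b\in B}\operatorname{dist}(b,B'-C),\qquad \sigma_\xi(B)=\sup\xi(B)\qquad\text{if }\alpha=u.$$

**Lemma 2.3.** *The following hold for nonempty bounded sets.*

(a) *$\Delta$ satisfies the triangle inequality and is invariant under common translations. Moreover, $\Delta\le H$, and $B\preceq B'$ implies $\Delta(B,B')=0$.*

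(b) *$\sigma_\xi(B+B')=\sigma_\xi(B)+\sigma_\xi(B')$ and $\sigma_\xi(B)-\sigma_\xi(B')\le\Delta(B,B')$.*

(c) *If $e+\mathbb B\subset C$ and $\Delta(B,B')<r$, then $B-re\preceq B'$.*

(d) *If $c\in C\setminus\{0\}$ and $B+c\preceq B'$, then $B\preceq B'$ and $B'\not\preceq B$.*

*Proof.* Parts (a) and (b) follow from the definitions. Part (c) follows from $re+r\mathbb B\subset C$. For (d), note that $B\preceq B+c$. Since $-c\notin C$, some $\xi\in S$ has $\xi(c)>0$, and (b) gives $\sigma_\xi(B)<\sigma_\xi(B')$. □

Part (b) of the next lemma is familiar from the theory of compactly epi-Lipschitzian sets [3].

**Lemma 2.4.** *Assume that $S$ is compact.*

(a) *For every bounded $R\subset Y$ and $\varepsilon>0$, the nonempty subsets of $R$ fall into finitely many classes such that $\Delta(B,B')<\varepsilon$ whenever $B,B'$ are in the same class.*

(b) *Either $C$ is solid or some nonzero $\zeta\in Y^*$ vanishes on $C$.*

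*Proof.* (a) By the Arzelà–Ascoli theorem, $R$ is totally bounded for the seminorm $\|y\|_S=\max_{\xi\in S}|\xi(y)|$. Cover $R$ by finitely many sets of $\|\cdot\|_S$-diameter at most $\varepsilon/2$, and classify the subsets of $R$ by which of these sets they meet. The claim follows because $\operatorname{dist}(y,C)\le\|y\|_S$ by (1).

(b) If there is no such $\zeta$, each $\xi\in S$ is positive at some point of $C$. By compactness, a multiple $e$ of a finite sum of such points satisfies $\xi(e)\ge1$ for all $\xi\in S$. Then $e+\mathbb B\subset C$ by (1). □

**Remark 2.5.** If $C$ is normal, then $Y^*=C^*-C^*$ by Krein's theorem [9]. If $S$ is also compact, then $Y^*$ is σ-compact, and hence finite-dimensional. So, for a normal cone, $S$ is compact if and only if $\dim Y<\infty$.

## 3. Perturbations of objective maps

In this section $S$ is not compact. We first extract an almost biorthogonal system from the dual cone.

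**Lemma 3.1.** *There are $L>0$, $\xi_k\in S$ and $v_k\in L\mathbb B$, $k\in\mathbb N$, such that*

$$\xi_k(v_k)=1\quad\text{and}\quad|\xi_j(v_k)|\le\tfrac18\ \text{ for }j\ne k.$$

*Proof.* The set $S$ is bounded and complete, but not totally bounded. Hence there is $\gamma>0$ such that no finite-dimensional subspace of $Y^*$ is within distance $\gamma$ of every point of $S$. Choose $\eta_k\in S$ inductively with

$$\operatorname{dist}(\eta_k,\operatorname{span}\{\eta_j\mid j<k\})>\gamma.$$

By the Hahn–Banach theorem, this distance is the norm of $\eta_k$ on $\bigcap_{j<k}\ker\eta_j$. So there are $w_k\in\gamma^{-1}\mathbb B$ with $\eta_k(w_k)=1$ and $\eta_j(w_k)=0$ for $j<k$.

By Ramsey's theorem, after passing to a subsequence, all numbers $\eta_j(w_k)$ with $j>k$ lie in one interval of length $1/8$. Take $\xi_k=\eta_{2k}$, $v_k=w_{2k}-w_{2k+1}$ and $L=2/\gamma$. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real sequence $a$, put

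$$m(a)=\lim_{n\to\mathcal U}\frac1n\sum_{k=1}^na_k .$$

This is a positive linear functional with $m(1)=1$. For $\theta\in(0,\pi)$, let $\omega_\theta=(\cos k\theta)_{k\ge1}$. Products of sequences are taken termwise. The following is Bohr's observation that a spectrum is countable.

**Lemma 3.2.** *We have $m(\omega_\theta)=0$, $m(\omega_\theta^2)=1/2$, and $m(\omega_\theta\omega_{\theta'})=0$ for $\theta\neq\theta'$. For each bounded sequence $a$, the set $\{\theta\mid m(a\omega_\theta)\ne0\}$ is countable.*

*Proof.* The partial sums of $\sum_k\cos k\psi$ are bounded when $\psi\notin2\pi\mathbb Z$. This and the product formula for cosines give the identities. The last claim follows from Bessel's inequality for the positive semidefinite form $(a,b)\mapsto m(ab)$. □

We now give each point of $A$ its own frequency.

**Theorem 3.3.** *Assume that $S$ is not compact. Let $F$ be bounded and $\varepsilon>0$. Then there are nonempty convex sets $D(x)\subset3L\varepsilon\mathbb B$ and a bounded function $\Phi:A\to\mathbb R$ such that $G=F+D$ satisfies*

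$$\Delta(G(y),G(x))\ \ge\ \Phi(y)-\Phi(x)+\frac\varepsilon2\qquad\text{for all }x\ne y\text{ in }A.\tag{2}$$

*Proof.* Put $s_x=(\sigma_{\xi_k}(F(x)))_k$ and $\Phi(x)=m(s_x)$. Both are bounded uniformly in $x$.

Well-order $A$ so that each point has fewer than $\mathfrak c$ predecessors. Choose $\theta_x\in(0,\pi)$ recursively so that

$$\theta_x\ne\theta_y\ \text{ for }y<x,\qquad m(s_y\omega_{\theta_x})=0\ \text{ for }y\le x.\tag{3}$$

This is possible because, by Lemma 3.2, fewer than $\mathfrak c$ values are excluded at each step. Define

$$D(x)=\varepsilon\operatorname{conv}\{\pm(2+\cos k\theta_x)v_k\mid k\in\mathbb N\}.$$

The coefficients $2+\cos k\theta_x$ lie in $[1,3]$. Hence Lemma 3.1 gives

$$\sigma_{\xi_k}(D(x))=\kappa\varepsilon(2+\cos k\theta_x),$$

where $\kappa=-1$ if $\alpha=l$ and $\kappa=1$ if $\alpha=u$.

Fix $x\ne y$. By Lemma 2.3(b), all terms of the sequence

$$w=\Delta(G(y),G(x))-(s_y-s_x)-\kappa\varepsilon(\omega_{\theta_y}-\omega_{\theta_x})$$

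are nonnegative. Let $\theta$ be the frequency of the later of the points $x,y$. By (3) and Lemma 3.2, $|m(w\omega_\theta)|=\varepsilon/2$. Since $w\ge0$ and $|\omega_\theta|\le1$, we obtain

$$\frac\varepsilon2\le m(w)=\Delta(G(y),G(x))-\Phi(y)+\Phi(x).\qquad\square$$

## 4. Sequential domination for the problem (SIP)

We begin with continuous problems.

**Proposition 4.1.** *Let $A$ be a metric space and $p=(h,F)\in\mathbb P$. Assume that $M(h)$ is nonempty, compact and without isolated points, and that $F$ is Hausdorff continuous with bounded values on $M(h)$. Then $p$ does not have the sequential domination property.*

*Proof.* Take $\xi\in S$ and $c\in C$ with $\xi(c)=1$. Let $\bar x$ minimize the continuous function $\sigma_\xi(F(\cdot))$ on $M(h)$. Given $\varepsilon>0$, choose distinct $x_k\in M(h)$ with $H(F(x_k),F(\bar x))\le\varepsilon$. Put

$$G(x_k)=F(\bar x)-\varepsilon(2-1/k)c,$$

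and $G=F$ elsewhere. Then $d(p,(h,G))\le\varepsilon(1+2\|c\|)$.

If $y\in M(h)$ and $G(y)\preceq G(x_1)$, then $\sigma_\xi(G(y))<\sigma_\xi(F(\bar x))$. Hence $y=x_k$ for some $k$, and $x_{k+1}$ improves $y$. So $(h,G)$ lacks the domination property, and Lemma 2.2 applies. □

**Remark 4.2.** Under the hypotheses of [1, Theorem 3.4], $M(h)$ is compact. It is also star-shaped about a Slater point, by generalized quasiconvexity. A continuous compact-valued map is Hausdorff continuous. Hence, for normed $Y$ and $C\ne\{0\}$, the hypotheses of [1, Theorem 4.5] can hold only if $M(h)$ is a single point. The argument given there remains useful, because it needs only the domination property of the terms of the sequence under consideration.

The picture changes when the problem itself may be perturbed.

**Proposition 4.3.** *If $S$ is not compact, the sequential domination property is dense in $\mathbb P_b$.*

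*Proof.* Given $(h,F)\in\mathbb P_b$ and $\varepsilon>0$, take $G$ and $\Phi$ from Theorem 3.3. Then $(h,G)$ is within $3L\varepsilon$ of $(h,F)$. Let $(h',G')$ be within $\varepsilon/8$ of $(h,G)$. By (2) and Lemma 2.3(a),

$$x\ne y,\quad G'(y)\preceq G'(x)\quad\Longrightarrow\quad\Phi(y)\le\Phi(x)-\varepsilon/4 .$$

Since $\Phi$ is bounded, every process of successive improvements stops after finitely many steps. Thus $G'$ has the domination property on every subset of $A$, and Lemma 2.2 applies to $(h,G)$. □

For solid cones we obtain more: generically, $p_n\to p$ implies $\operatorname{Eff}(p_n)=\operatorname{Eff}(p)$ for all large $n$.

**Theorem 4.4.** *Assume that $C$ is solid. Then there is an open dense subset of $\mathbb P_b$ on which the domination property holds and $\operatorname{Eff}$ is locally constant.*

*Proof.* Fix $e$ with $e+\mathbb B\subset C$. Let $(h,F)\in\mathbb P_b$, $M=M(h)$ and $\varepsilon>0$. It suffices to find a problem within a fixed multiple of $\varepsilon$ from $(h,F)$ near which domination holds and $\operatorname{Eff}$ is constant.

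Put $h_1=h-\varepsilon z_0$ on $M\times T$ and $h_1=h+\varepsilon z_0$ elsewhere. If $\sup\|h'-h_1\|\le\varepsilon$, then $h-h'\in K$ on $M\times T$ and $h'-h\in K$ elsewhere. Hence $M(h')=M$. If $M=\emptyset$ we are done, so assume $M\neq\emptyset$.

We next find a map $G_0$, a set $N\subset M$ and $r\in(0,\varepsilon]$ such that

(i) $\Delta(G_0(u),G_0(v))\ge r$ for distinct $u,v\in N$;

(ii) for each $x\in M\setminus N$ there is $u\in N$ with $\Delta(G_0(u),G_0(x))<\varepsilon$.

If $S$ is compact, take $G_0=F$. By Lemma 2.4(a), there is a finite $N_0\subset M$ such that each $x\in M$ has some $v\in N_0$ with $\Delta(F(v),F(x))<\varepsilon$. The relation $\Delta(F(u),F(v))=0$ is a preorder on $N_0$. Let $N$ contain one point from each minimal equivalence class. Then (i) holds for small $r$, and (ii) follows from the triangle inequality.

If $S$ is not compact, let $G_0$ and $\Phi$ be given by Theorem 3.3, and put $r=\varepsilon/4$. Write $y\to x$ if $y\ne x$ and $\Delta(G_0(y),G_0(x))<r$. By (2), $y\to x$ implies $\Phi(y)<\Phi(x)-r$. We can therefore define $N$ by recursion on the integer $\lfloor\Phi(x)/r\rfloor$, which is bounded below: a point $x\in M$ belongs to $N$ if and only if no $y\in N$ satisfies $y\to x$. This is the von Neumann–Morgenstern construction of a stable set [15], and it gives (i) and (ii).

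In both cases, put $G=G_0-2\varepsilon e$ on $N$ and $G=G_0$ elsewhere. Then $G$ satisfies (i). By (ii) and Lemma 2.3(c), each $x\in M\setminus N$ has some $u\in N$ with $G(u)+re\preceq G(x)$.

Let $(h',G')$ be within $r/4$ of $(h_1,G)$. Then $M(h')=M$, and distinct points of $N$ have incomparable values under $G'$. For $x$ and $u$ as above, $\Delta(G'(u)+re,G'(x))\le r/2$. Hence $G'(u)+\frac r4e\preceq G'(x)$, and $u$ improves $x$. Thus every point of $M\setminus N$ is improved by a point of $N$. By transitivity, no point of $N$ can be improved. Therefore $\operatorname{Eff}(h',G')=N$, and $(h',G')$ has the domination property. □

For the remaining cones, sequential domination holds only for a trivial reason.

**Proposition 4.5.** *Assume that $S$ is compact and $C$ is not solid. Then $(h,F)\in\mathbb P_b$ has the sequential domination property if and only if $M(h-rz_0)$ is finite for some $r>0$.*

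*Proof.* If $\sup\|h'-h\|\le r$, then $M(h')\subset M(h-rz_0)$. Every map has the domination property on finite sets, so the condition is sufficient. Since the sequential property is open and $(h-rz_0,F)\to(h,F)$ as $r\to0$, necessity will follow once we show that the property fails whenever $M(h)$ is infinite.

Let $\varepsilon>0$. By Lemma 2.4(b), some $\zeta\in Y^*$ of norm one vanishes on $C$. Put

$$\Lambda_0=\zeta^{-1}(\varepsilon\mathbb Z),\qquad\Lambda_1=\zeta^{-1}(\varepsilon\mathbb Z+\varepsilon/2).$$

These sets are disjoint and invariant under addition of elements of $\pm C$. Each meets every ball of radius $\varepsilon$. In particular, a nonempty subset of $\Lambda_0$ is never comparable with a nonempty subset of $\Lambda_1$.

Applying Lemma 2.4(a) repeatedly, choose distinct $x_k\in M(h)$ with

$$\Delta(F(x_{k+1}),F(x_k))<2^{-k}\varepsilon.\tag{4}$$

Let $r_1=2\varepsilon$. Let $r_{k+1}=r_k+2^{-k}\varepsilon$ if $\alpha=l$, and $r_{k+1}=r_k-2^{-k}\varepsilon$ if $\alpha=u$. Then $r_k\in[\varepsilon,3\varepsilon]$. Put

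$$B_k=(F(x_k)+r_k\mathbb B)\cap\Lambda_1.$$

If $\alpha=l$ and $y\in B_k$, then (4) gives $c\in C$ with $y-c\in B_{k+1}$. If $\alpha=u$ and $y\in B_{k+1}$, it gives $c\in C$ with $y+c\in B_k$. In both cases $B_{k+1}\preceq B_k$.

Take $c_0\in C$ of norm one and define

$$G(x_k)=B_k+\frac\varepsilon kc_0,\qquad G(x)=(F(x)+\varepsilon\mathbb B)\cap\Lambda_0\ \text{ for all other }x.$$

Then $(h,G)$ is within $4\varepsilon$ of $(h,F)$. Only the points $x_k$ have values comparable with $G(x_1)$, and $x_{k+1}$ improves $x_k$ by Lemma 2.3(d). Hence $(h,G)$ lacks the domination property. □

Together these results answer our question.

**Theorem 4.6.** *The problems with the sequential domination property form an open dense subset of $\mathbb P_b$ if and only if $C$ is solid or $C^*$ is not locally compact.*

*Proof.* Sufficiency follows from Lemma 2.2, Proposition 4.3 and Theorem 4.4. For necessity, take $h\equiv-z_0$ and any bounded $F$. Every problem within distance $1$ of $(h,F)$ has the infinite feasible set $A$. If $S$ is compact and $C$ is not solid, none of these problems has the property, by Proposition 4.5. □

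**Remark 4.7.** (a) For finite-dimensional $Y$, density holds exactly for solid cones. By Remark 2.5, it holds for every normal cone in infinite dimensions, including the nonsolid positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$.

(b) The bound $|A|\le\mathfrak c$ is sharp. Suppose that $|A|>\mathfrak c$ and that $C$ is a ray in $Y=\ell^2$, so that $S$ is not compact. Since $Y$ has only $\mathfrak c$ closed subsets, for any $F$ there are infinitely many points whose values have the same closure. These points satisfy (4), and a nonzero functional vanishes on $C$. The proof of Proposition 4.5 then shows that no problem near one with $h\equiv-z_0$ has the sequential domination property.

Variational principles usually perturb the objective by $\varphi(x)e$, with $\varphi$ scalar. The next example shows that such perturbations cannot give Theorem 4.6, even for a solid cone.

**Example 4.8.** Let $Y$ be the space of convergent real sequences with the supremum norm and the usual order. Let $e=(1,1,\dots)$, and let $\lambda$ be the limit functional. Take $h\equiv-z_0$ and split $A$ into nonempty sets $A_1,A_2,\dots$. For $x\in A_n$, let $f(x)$ consist of $n$ entries $-1$ followed by zeros. We claim that $(h,f+g)$ lacks the sequential domination property whenever $g:A\to Y$ has relatively compact range and $\sup\|g\|<1/2$.

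Let $q$ minimize $\lambda$ on the nonempty compact set $\bigcap_n\operatorname{cl}g\big(\bigcup_{j\ge n}A_j\big)$. Given $\varepsilon>0$, there is $n_0$ such that $\lambda(g(x))>\lambda(q)-\varepsilon$ on $\bigcup_{j\ge n_0}A_j$. Choose $x_k\in A_{n_k}$, with $n_0\le n_1<n_2<\cdots$, such that $\|g(x_k)-q\|<\varepsilon$. Replace each $g(x_k)$ by $q-\varepsilon e$, which is a change of at most $2\varepsilon$.

Now $x_{k+1}$ improves $x_k$ for every $k$. No other point $x\in A_j$ dominates $x_1$: compare limits if $j\ge n_1$, and compare the $n_1$-th coordinates if $j<n_1$. Hence no efficient solution dominates $x_1$.

## 5. Domination for continuous objective maps

The perturbations of Section 4 are in general discontinuous, and they may enlarge the values. We now use only continuous translations, so that single-valued maps stay single-valued. In this section $(A,\rho)$ is a complete separable metric space, $Y$ is a Banach space, and $\mathcal C$ is the Banach space of bounded continuous maps $g:A\to Y$.

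A set $\mathcal N\subset\mathcal C$ is *porous* if there is $\mu>0$ such that every ball of radius $R$ contains a ball of radius $\mu R$ disjoint from $\mathcal N$. It is *σ-porous* if it is a countable union of porous sets; its complement is then residual.

We call $B\subset Y$ *α-closed* if $B+C$ is closed (for $\alpha=l$) or $B-C$ is closed (for $\alpha=u$). Compact sets are α-closed. For bounded α-closed sets, $B\preceq B'$ is equivalent to $\Delta(B,B')=0$. A sequence $\{x_j\}$ is *$G$-decreasing* if $G(x_{j+1})\preceq G(x_j)$ for all $j$.

**Theorem 5.1.** *Assume that $C^*$ is not locally compact. Let $F:A\rightrightarrows Y$ be Hausdorff continuous with nonempty bounded α-closed values, and suppose that $F(A)\subset R_0\mathbb B+C$ for some $R_0>0$. Then, for all $g\in\mathcal C$ outside a σ-porous set, the following hold.*

(a) *Every $(F+g)$-decreasing sequence has a convergent subsequence.*

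(b) *$F+g$ has the domination property on every closed set $M\subset A$. In particular, $\operatorname{Eff}(M,F+g)\ne\emptyset$ if $M\neq\emptyset$.*

*Proof.* For $\delta>0$, let $\mathcal N_\delta$ be the set of those $g$ that admit an $(F+g)$-decreasing sequence whose terms have mutual distances at least $\delta$. We show that $\mathcal N_\delta$ is porous. Fix $g_0\in\mathcal C$ and $\varepsilon>0$, and put $G=F+g_0$.

Cover $A$ by open sets $U_i$, $i\ge1$, of diameter less than $\delta$, with points $a_i\in U_i$ such that $H(G(x),G(a_i))\le\varepsilon/64$ for $x\in U_i$. Let $\{\beta_i\}$ be a locally finite partition of unity subordinate to this cover. Then

$$\nu(x)=\sum_i i\,\beta_i(x)$$

is continuous and at least $1$. For each $x$, choose $i(x)\le\nu(x)$ with $\beta_{i(x)}(x)>0$, and let $k(x)$ be an integer nearest to $\nu(x)$. Thus $x\in U_{i(x)}$ and $i(x)\le k(x)$.

Take $(\xi_k,v_k)$ from Lemma 3.1. By a diagonal argument, we may pass to a subsequence such that $\varphi_i=\lim_k\sigma_{\xi_k}(G(a_i))$ exists for every $i$ and

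$$|\sigma_{\xi_k}(G(a_i))-\varphi_i|\le\varepsilon/64\quad\text{for }i\le k.$$

The function $\Phi(x)=\varphi_{i(x)}$ is bounded below by $-R_0-\|g_0\|$, and

$$|\sigma_{\xi_k}(G(x))-\Phi(x)|\le\varepsilon/32\quad\text{for }k\ge k(x).\tag{5}$$

Let $v:[1,\infty)\to L\mathbb B$ be affine between consecutive integers, with $v(k)=v_k$. Put $g_1=g_0+\varepsilon\,v\circ\nu$, so that $\|g_1-g_0\|\le L\varepsilon$.

Consider $x,y\in A$ with $k:=k(y)\ge k(x)+2$. The convex combination $v(\nu(y))$ gives weight at least $1/2$ to $v_k$, while $v(\nu(x))$ does not involve $v_k$. Hence

$$\xi_k(v(\nu(y)))-\xi_k(v(\nu(x)))\ge\Big(\frac12-\frac18\Big)-\frac18=\frac14.\tag{6}$$

Suppose that $\|g-g_1\|\le\varepsilon/32$ and $(F+g)(y)\preceq(F+g)(x)$. Applying $\sigma_{\xi_k}$ and using (5) and (6), we obtain

$$0\ge\Phi(y)-\Phi(x)+\frac\varepsilon4-4\cdot\frac\varepsilon{32},\qquad\text{that is,}\qquad\Phi(y)\le\Phi(x)-\frac\varepsilon8.\tag{7}$$

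Assume that such a $g$ lies in $\mathcal N_\delta$, with corresponding sequence $\{x_j\}$. Each $U_i$ contains at most one term, so $k(x_j)\ge i(x_j)\to\infty$. Along a subsequence, $k(x_{j+1})\ge k(x_j)+2$. Then (7) gives $\Phi(x_j)\to-\infty$, which is impossible. So the ball of radius $\varepsilon/32$ about $g_1$ misses $\mathcal N_\delta$, and $\mathcal N_\delta$ is porous.

Now let $g\notin\bigcup_n\mathcal N_{1/n}$. Every $(F+g)$-decreasing sequence is totally bounded, so (a) follows from the completeness of $A$.

For (b), let $M$ be closed and $x\in M$. The sets

$$\Sigma(z)=\{y\in M\mid(F+g)(y)\preceq(F+g)(z)\}$$

are closed, since $F+g$ is Hausdorff continuous with α-closed values. Let $\Gamma$ be a nonempty chain in $\Sigma(x)$. By the Lindelöf property, there are $z_j\in\Gamma$ with $\bigcap_j\Sigma(z_j)=\bigcap_{z\in\Gamma}\Sigma(z)$. Replacing $z_j$ by a least one among the first $j$ terms, we may assume that this sequence is decreasing. By (a) it has a cluster point. That point lies in every $\Sigma(z_j)$, so it is a lower bound of $\Gamma$. Zorn's lemma gives a minimal element of $\Sigma(x)$, which belongs to $\operatorname{Eff}(M,F+g)$. □

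**Example 5.2.** Let $Y=C[0,1]$ with the usual order, let $A=\mathbb B$ and $F(x)=\{x\}$. On the feasible set

$$M=\{x\in A\mid x(0)=1,\ x(t)\ge0\ \ \forall t\in[0,1]\}$$

there is no efficient solution, since $t\mapsto(1-t)x(t)$ improves $x$. By Theorem 5.1 and Remark 2.5, an arbitrarily small continuous $g$ gives $x\mapsto x+g(x)$ the domination property on $M$ and on every other closed subset of the ball.

For solid cones, the assumption on the dual cone cannot be weakened.

**Theorem 5.3.** *Assume that $C$ is solid, $C^*$ is locally compact and $A$ is not compact. Let $F$ be bounded. Then, for all $g$ in a residual subset of $\mathcal C$, there is a nonempty closed set $M\subset A$ with $\operatorname{Eff}(M,F+g)=\emptyset$.*

*Proof.* In the Banach–Mazur game, two players alternately choose nonempty open sets $V_1\supset W_1\supset V_2\supset\cdots$. A set is residual if the second player can force $\bigcap_jW_j$ to lie in it [11, Theorem 8.33]. We describe such a strategy.

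Fix $e$ with $e+\mathbb B\subset C$. Since $A$ is complete and not compact, it has an infinite subset $I_0$ whose points have mutual distances bounded away from zero. Every subset of $I_0$ is closed.

At step $j$, an infinite set $I_{j-1}\subset I_0$ and an open set $V_j$ are given. Choose $g_j$ and $\varepsilon>0$ such that $V_j$ contains the ball of radius $(4\|e\|+1)\varepsilon$ about $g_j$. By Lemma 2.4(a), there is an infinite $I\subset I_{j-1}$ such that

$$\Delta((F+g_j)(y),(F+g_j)(x))<\varepsilon\qquad\text{for all }x,y\in I.$$

Pick $x_j\in I$ and put $I_j=I\setminus\{x_j\}$. Take a continuous $\beta:A\to[0,1]$ with $\beta(x_j)=1$ and $\beta=0$ on $I_j$. Let $W_j$ be the open ball of radius $\varepsilon$ about $g_j+4\varepsilon\beta e$.

For $g\in W_j$ and $y\in I_j$, we have

$$\Delta\big((F+g)(y),(F+g)(x_j)-4\varepsilon e\big)<3\varepsilon.$$

Hence $(F+g)(y)+\varepsilon e\preceq(F+g)(x_j)$ by Lemma 2.3(c), and $y$ improves $x_j$. Consequently, if $g\in\bigcap_jW_j$, then $x_{j+1}$ improves $x_j$ for every $j$. The closed set $M=\{x_j\mid j\in\mathbb N\}$ has no efficient solution. □

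**Remark 5.4.** (a) Let $A$ be noncompact, let $C$ be solid and normal, and let $F$ be bounded, continuous and compact-valued. By Theorems 5.1 and 5.3, a generic $F+g$ has the domination property on all closed sets if and only if $\dim Y=\infty$. In this sense, infinite dimension of the image space takes the place of compactness of the domain.

(b) Theorem 5.1 differs from the principles in [4, 6, 16, 19] in that the perturbation does not depend on the feasible set. For the maps $F+g$ it provides, $(h,F+g)$ has the domination property whenever $M(h)$ is closed. This is the strong domination property for a fixed objective map, as discussed in [1, Remark 2.3], along all constraint perturbations with closed feasible sets. On the other hand, we require continuity of $F$, whereas several of those principles need only lower semicontinuity, and our perturbations are small only in the uniform norm.

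(c) Moving different parts of a noncompact space in different directions is a familiar device for producing closed embeddings in infinite-dimensional topology; see [17]. Here the directions are adapted to the dual cone, so that order relations between distant parts force a drop of $\Phi$.

## 6. Conclusions

For bounded objective maps into a normed space, we have determined the ordering cones for which sequential domination is dense in the parameter space of [1]. These are the solid cones and the cones whose dual is not locally compact. For solid cones, the efficient set is locally constant on an open dense set. For continuous maps from Polish spaces to Banach spaces, under the assumptions of Theorem 5.1, a dual cone that is not locally compact makes domination generic on all closed feasible sets simultaneously. We do not know whether continuity can be replaced there by lower semicontinuity.
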